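\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\primal}{\mathcal{P}}
\newcommand{\dual}{\mathcal{D}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bin}{B^{\mathrm{in}}}
\newcommand{\Bout}{B^{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Solution bounds for every number of constraints]
{On the solution bound for semidefinite programs and games
with a given number of constraints}
\author{Claude}
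\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The reduction of semidefinite programs to zero-sum semidefinite games by
Elliott, Ickstadt, Theobald and Tsigaridas (2026) depends on a bound $M$ for
the optimal solutions. Consider matrices of order $n$, $m$ constraints and
entries of bitsize $\tau\ge c_0\lg n$. In Khachiyan's classical example, each
additional constraint doubles the bitsize of $M$.

We show that each additional constraint can multiply it by a factor of order
$n$. For fixed $m\ge2$, the worst-case bitsize of $M$ lies between
$\Omega(\tau n^m)$ and $O(\tau n^{m+1})$, and the lower bound holds for strictly
feasible programs. For every $2\le m\le n^2$, it is $\tau(2n^2/m)^{\Theta(m)}$.
The smallest nonzero value of a $d\times n$ semidefinite game with fixed $d$ has
$\tau n^{d(d+1)/2+O(1)}$ leading binary zeros. As a consequence, the bound
$\tau n^{O(m)}$ of Porkolab and Khachiyan (1997) for linear matrix
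inequalities in $m$ variables cannot be replaced by
$f(m)\operatorname{poly}(n,\tau)$ for any function $f$. The lower bounds rest on
(i)~concave semidefinite extensions of monomials from the sphere to the ball,
built from Grover's fixed-point search, and (ii)~a packing of $p^2$ successive
$D$-th powers into a matrix of order $O(pD^3)$ with $O(p^2)$ variables.
\end{abstract}

\maketitle

\section{Introduction}

Linear programs can be solved by solving zero-sum games. The idea is due to
Dantzig \cite{dantzig}, and the complete reductions to a single game
\cite{adler,adler-stengel,stengel} use a number $M$ that dominates some optimal
solution. By Cramer's rule, $M$ has polynomial bitsize. Elliott, Ickstadt,
Theobald and Tsigaridas \cite{eitt} recently carried this approach over to
semidefinite programs (SDPs) and the semidefinite games of \cite{itt}. Their
game $G_M$ contains $M$ as a payoff, and it produces optimal solutions only if
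$M$ is large enough. Thus the cost of the reduction is governed by a basic
question: how large can the smallest optimal solution of an SDP be?

Let $n$ be the order of the matrices, $m$ the number of constraints
(equivalently, of dual variables) and $\tau$ the bitsize of the entries. Under an
isolatedness assumption, \cite{eitt} gives
$\lg M\le\tau2^{\widetilde O((n+m)^2)}$. For the smallest feasible point of a
linear matrix inequality, Porkolab and Khachiyan \cite{pk} proved the bitsize
bound $\tau n^{O(\min\{m,n^2\})}$. The standard lower bound is Khachiyan's chain
$x_{i+1}\ge x_i^2$, which gives $\tau2^{\Omega(\min\{m,n\})}$. Pataki and Touzov
\cite{pataki-touzov} found chains of this type in general strictly feasible
SDPs, again with exponents of at most two. The algebraic degree of an SDP can be
far larger \cite{fawzi-safey,nrs}, but a number of large degree need not be
large.

For general polynomial systems, root bounds such as those in \cite{emt} are
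nearly attained by the chain $x_{i+1}=x_i^D$. Convexity appears to exclude this
example. For $D\ge3$, the set $\{x\ge0,\,y\ge x^D\}$ is not a spectrahedron
\cite{helton-vinnikov}, and its usual lift needs about $\lg D$ extra variables,
which cancels the gain. One might therefore hope that semidefinite programming
with few constraints behaves like linear programming, which takes linear time
in each fixed dimension \cite{megiddo}.

We show that it behaves like general polynomial systems instead. Let
$M(n,m,\tau)$ be the least bound that works for all SDPs of a given format which
have strongly optimal solutions (Definition~\ref{de:M}). For $\tau\ge c_0\lg n$,
we prove
\begin{align}
 \Omega(\tau n^m)\le\lg M(n,m,\tau)&\le O(\tau n^{m+1})
   &&\text{for fixed }m\ge2,\label{eq:intro1}\\
 \lg M(n,m,\tau)&=\tau\,(2n^2/m)^{\Theta(m)}
   &&\text{for all }2\le m\le n^2,\label{eq:intro2}
\end{align}
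see Corollaries~\ref{co:few} and~\ref{co:all}. The upper bounds need no
isolatedness or strict feasibility. The lower bounds are attained by strictly
feasible pairs whenever $m\le n^{1-\gamma}$ with fixed $\gamma>0$.

There are two further consequences. First, a strictly feasible linear matrix
inequality in $m$ variables may have only solutions with $\Omega(\tau n^{m-1})$
binary digits (Corollary~\ref{co:lmi}). Hence no algorithm that writes a solution
in binary is fixed-parameter tractable in the dimension. Second, we determine the
precision needed to recognize the winner of a semidefinite game in which one
player has a fixed dimension, up to an additive constant in the exponent of $n$
(Theorem~\ref{th:games}).

The proof of \eqref{eq:intro1} places the chain $x_{i+1}=x_i^D$ on a sphere.
There a monomial is an entry of a product of unitary matrices that depend
linearly on $x$. This lets us extend both the monomial and its negative to concave
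functions on the ball, each a Schur complement of a linear pencil in the
\emph{same} variables. We use three known tools: the Clifford pencil of the ball
(see \cite{netzer-thom}), Grover's cubing identity \cite{grover}, and the change
of basis from Kitaev's circuit Hamiltonian \cite{ksv}.

For $m>n$ there are more variables than rows, so separate blocks for the
individual powers are not available. The proof of \eqref{eq:intro2} lets all
powers share one block tridiagonal matrix, in an order that makes their
interference harmless. This order is inspired by Strassen's degeneration of
matrix multiplication \cite{strassen} and by straight paths in layered graphs
\cite{coppersmith-elkin}. Forcing equalities through optimality goes back at
least to Tarasov and Vyalyi \cite{tarasov-vyalyi}; see also \cite{bls}. The upper
bound follows the deformation method of \cite{canny,jpt}, applied to a low-rank
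factorization \cite{burer-monteiro}. Related bounds for few quadrics appear in
\cite{grigoriev-pasechnik}.

\medskip

Section~\ref{se:prelim} fixes the notation, and Section~\ref{se:upper} proves the
upper bound. Section~\ref{se:few} treats few constraints and games, and
Section~\ref{se:many} treats many constraints. Examples and remaining questions
follow in Sections~\ref{se:examples} and~\ref{se:outlook}.

\section{Preliminaries}\label{se:prelim}

Let $\sym_n$ be the space of real symmetric $n\times n$ matrices and $\sym_n^+$
its positive semidefinite cone. We write $[n]=\{1,\dots,n\}$, $\lg=\log_2$ and
$|\cdot|$ for the Euclidean or Frobenius norm. A \emph{pencil} is an affine map
into some $\sym_n$. Integer data have \emph{bitsize} $\tau$ if all entries have
absolute value at most $2^\tau$. Throughout,
\begin{equation}\label{eq:standing}
 n\ge n_0,\qquad 2\le m\le n^2,\qquad \tau\ge c_0\lg n,
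\end{equation}
where $n_0$ and $c_0$ are sufficiently large absolute constants. Implied
constants are absolute, except that they may depend on parameters called fixed.

\subsection{Semidefinite programs}

Given $A_1,\dots,A_m,C\in\sym_n$ and $b\in\R^m$, put
$\A X=(\langle A_i,X\rangle)_{i\in[m]}$ and $\A^*y=\sum_iy_iA_i$. As in
\cite{eitt}, we consider the pair
\begin{align*}
 \primal&:\ \inf\{\langle C,X\rangle:\A X\ge b,\ X\succeq0\},\\
 \dual&:\ \sup\{b^Ty:\A^*y\preceq C,\ y\ge0\}.
\end{align*}
Feasible points $X,y$ are \emph{strongly optimal} if $\langle C,X\rangle=b^Ty$.
The pair is \emph{strictly feasible} if both programs have a point satisfying
all their inequalities strictly. Strongly optimal solutions then exist by
Slater's theorem.

\begin{definition}\label{de:M}
If $(\primal,\dual)$ has strongly optimal solutions, let $\mu(\primal,\dual)$ be
the minimum of $\tr X+\ones^Ty$ over them. Let $M(n,m,\tau)$ be the maximum of
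$\mu$ over all such pairs with integer data of bitsize $\tau$. Let
$M^\circ(n,m,\tau)$ be the maximum over the strictly feasible ones.
\end{definition}

Both functions are nondecreasing in $n$ and $m$. Indeed, we can append an
identity block to $C$ and zero blocks to the $A_i$, or add constraints with
$A_i=0$ and $b_i=-1$.

\subsection{Semidefinite games}

In a zero-sum semidefinite game on $\sym_d\times\sym_n$, the players choose
$Y\in\sym_d^+$ and $X\in\sym_n^+$ of trace one. The first player receives
$\langle Y,Q(X)\rangle$, where $Q(X)_{ij}=\sum_{k,l}Q_{ijkl}X_{kl}$ and the payoff
tensor is symmetric in $i,j$ and in $k,l$. The \emph{value} is
\[
 \max_Y\lambda_{\min}(Q^*(Y))=\min_X\lambda_{\max}(Q(X)).
\]
The modified Dantzig game $G_M$ of \cite{eitt} has nonnegative value. In it, a
strategy $\diag(X,y,t)$ of the second player concedes at most zero precisely if
\[
 \A X\ge tb,\quad \A^*y\preceq tC,\quad \langle C,X\rangle\le b^Ty,\quad
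 \tr X+\ones^Ty\le tM.
\]
So for a pair with strongly optimal solutions, $G_M$ has value zero if and only
if $M\ge\mu(\primal,\dual)$. Definition~\ref{de:M} thus describes the exact
threshold at which the reduction succeeds.

\subsection{Resultants}

We use the following facts on mixed resultants \cite[Chapters 3 and 8]{gkz}. The
bound on the coefficients is due to Sombra \cite{sombra}.

\begin{thm}\label{th:res}
Let $f_0,\dots,f_{N+s}$ be polynomials in $v_1,\dots,v_N,y_1,\dots,y_s$ with
indeterminate coefficients. Assume that $f_i$ contains all monomials of degree at
most $d_i\ge1$ in $v$ and at most one in $y$, and let $\nu_i$ be their number.
There is an integer polynomial $\operatorname{Res}$ in the coefficients that
vanishes exactly when the bihomogenized $f_i$ have a common complex zero in
$\PP^N\times\PP^s$. Its degree $E_i$ in the coefficients of $f_i$ is the
coefficient of $\alpha^N\beta^s$ in $\prod_{j\ne i}(d_j\alpha+\beta)$. Its
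coefficients have absolute value at most $\prod_i\nu_i^{E_i}$.
\end{thm}

\section{An upper bound on the solutions of an SDP}\label{se:upper}

\begin{thm}[Upper bound]\label{th:upper}
With $N=n\cdot\min\{n,m+1\}$, we have
\[
 \lg M(n,m,\tau)=O\Big(\tau\,4^m(N+m)\binom{N+m}{m}\Big).
\]
In particular, $\lg M\le\tau(cn)^{m+1}$ and $\lg M\le\tau(2n^2/m)^{cm}$ for an
absolute constant $c$.
\end{thm}

Fix a pair with strongly optimal solutions. We first obtain $\mu$ as a limit.
For $\delta>0$, with $(\cdot)_+$ denoting the positive part, set
\[
 y_\delta(X)=\delta^{-2}(b-\delta\ones-\A X)_+,\qquad
 g_\delta(X)=\langle C+\delta I,X\rangle+\tfrac{\delta^2}{2}|y_\delta(X)|^2 .
\]

\begin{lemma}\label{le:reg}
The function $g_\delta(X)-\delta\tr X$ is bounded below on $\sym_n^+$. If
$X_\delta$ is any minimizer of $g_\delta$ on $\sym_n^+$, then
$\tr X_\delta+\ones^Ty_\delta(X_\delta)\to\mu$ as $\delta\to0$.
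\end{lemma}

\begin{proof}
Let $(X^*,y^*)$ attain $\mu$, with slacks $S^*=C-\A^*y^*$ and
$\sigma^*=\A X^*-b$. The second summand of $g_\delta$ is the maximum of
$y^T(b-\delta\ones-\A X)-\delta^2|y|^2/2$ over $y\ge0$. Taking $y=y^*$ and using
$\langle S^*,X\rangle\ge0$ proves the first claim.

Write $X=X_\delta$ and $y=y_\delta(X)$. By minimality, the gradient
$S=C+\delta I-\A^*y$ satisfies $S\succeq0$ and $\langle S,X\rangle=0$. The vector
$\sigma=\A X-b+\delta\ones+\delta^2y$ satisfies $\sigma\ge0$ and $\sigma^Ty=0$.
Hence
\begin{align*}
 0&\ge\langle X-X^*,S-S^*\rangle+(y-y^*)^T(\sigma-\sigma^*)\\
  &=\delta(\tr X+\ones^Ty-\mu)+\delta^2y^T(y-y^*).
\end{align*}
This gives $\tr X+\ones^Ty\le\mu+\delta|y^*|^2/4$. So $(X,y)$ stays bounded as
$\delta\to0$. Every accumulation point is feasible and complementary, hence
strongly optimal, and the claim follows from the minimality of $\mu$.
\end{proof}

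\begin{proof}[Proof of Theorem~\ref{th:upper}]
The function $g_\delta$ depends on $m+1$ linear forms in $X$. By
Carath\'eodory's theorem for cones, it has a minimizer of rank at most
$\rho=\min\{n,m+1\}$. Thus, if $V\in\R^{n\times\rho}\cong\R^N$ minimizes
$g_\delta(VV^T)$, then $VV^T$ minimizes $g_\delta$. Put
$\varphi(V)=|V|^2+\ones^Ty_\delta(VV^T)$.

For $H\in\R^N$, consider the minimizers of $g_\delta(VV^T)-\langle H,V\rangle$.
For fixed $\delta$, Lemma~\ref{le:reg} shows that they exist and are locally
bounded in $H$. Limits of minimizers are minimizers. If $V$ is a minimizer and
$\mathcal I$ is the support of $y=y_\delta(VV^T)$, then
\begin{equation}\label{eq:crit}
\begin{aligned}
 2\Big(C+\delta I-\sum\nolimits_{i\in\mathcal I}y_iA_i\Big)V-H&=0,\\
 \delta^2y_i-b_i+\delta+\langle A_i,VV^T\rangle&=0\qquad(i\in\mathcal I).
\end{aligned}
\end{equation}
Eliminating $y$ turns this into $\Theta_{\mathcal I}(V)=H$ for a polynomial map
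$\Theta_{\mathcal I}:\R^N\to\R^N$. By Sard's theorem, for a dense set of $H$ all
real solutions of all the systems \eqref{eq:crit} are nonsingular.

Apply Theorem~\ref{th:res} with $s=|\mathcal I|$. Take $d_i=1$ for the $N$
equations in the first line of \eqref{eq:crit}, and $d_i=2$ for the other $s$
equations and for
\[
 f_0=z-|V|^2-\sum\nolimits_{i\in\mathcal I}y_i .
\]
Add a new indeterminate to every coefficient in \eqref{eq:crit}, including the
zero ones, and collect these indeterminates in a vector $a$. For generic $a$, the
perturbed system has finitely many zeros in $\PP^N\times\PP^s$, and none at
infinity. Hence the resultant is a nonzero integer polynomial in
$(\delta,H,a,z)$. Let $R$ be the product of these polynomials over all
$\mathcal I\subseteq[m]$.

To \emph{remove} a variable from a nonzero polynomial, divide by the largest
possible power of that variable and then set it to zero. The result is nonzero,
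and its coefficients are among the original ones.

A nonsingular solution of \eqref{eq:crit} persists continuously for small $a$.
Remove the coordinates of $a$ from $R$ one at a time, letting each tend to zero.
We obtain a nonzero $R_1$ with $R_1(\delta,H,\varphi(V))=0$ for all minimizers $V$,
whenever $H$ is in the dense set above. By taking limits, for all $\delta>0$ and
all $H$ this equation holds for some minimizer. This last property survives the
removal of the coordinates of $H$, one at a time. Finally, remove $\delta$. By
Lemma~\ref{le:reg}, $\mu$ is a root of the resulting nonzero polynomial in
$\Z[z]$. Cauchy's bound gives $\mu\le1+\|R\|_1$, where $\|\cdot\|_1$ is the sum of
the absolute values of the coefficients.

Each generic resultant used here has total degree at most
$E=(N+m+1)2^{m+1}\binom{N+m}{m}$ and has $n^{O(1)}$ variables. By
Theorem~\ref{th:res}, its $1$-norm is $n^{O(E)}$. We substitute polynomials of
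$1$-norm $O(2^\tau)$ and multiply $2^m$ factors. Therefore
$\lg\|R\|_1=O(2^mE(\tau+\lg n))$, which is the first assertion.

The other two follow from $\binom{N+m}{m}\le(e(N+m)/m)^m$, using $N\le n(m+1)$ and
$N\le n^2$ respectively, together with $(2n^2/m)^m\ge\max\{2^m,n^2\}$.
\end{proof}

\section{Semidefinite programs and games with few constraints}\label{se:few}

\begin{thm}[Lower bound, strictly feasible case]\label{th:few}
Let $k\ge1$, $d\ge2$, $K=k(d-1)$, and let $D\ge3$ be a power of three. Assume
$kd\le m$ and $3\cdot8^dKD\le n$. Then
\[
 \lg M^\circ(n,m,\tau)\ge\tau D^{K+1}/72 .
\]
Moreover, there is an integer pencil $Z:\R^{kd}\to\sym_n$ of bitsize $3\tau/4$
such that $Z(x)\succeq0$ implies $x\in[-1,1]^{kd}$, and
\begin{equation}\label{eq:thin}
 0<\max_x\lambda_{\min}(Z(x))\le2^{-\tau D^{K+1}/72}.
\end{equation}
\end{thm}

\subsection{Concave extensions of monomials}

Write $x=(x^1,\dots,x^k)$ with $x^j\in\R^d$. Let $\ball$ be the product of the $k$
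closed unit balls and $\sph$ the product of the $k$ unit spheres. Define
$\Gamma(a_1)=a_1$ and recursively
\[
 \Gamma(a_1,\dots,a_d)=\begin{pmatrix}a_1I&\Gamma(a_2,\dots,a_d)\\
 \Gamma(a_2,\dots,a_d)&-a_1I\end{pmatrix}\in\sym_{2^{d-1}} .
\]
Then $\Gamma(a)^2=|a|^2I$ and $\tr\Gamma(a)=0$. So $I+\Gamma(a)\succeq0$ is
equivalent to $|a|\le1$.

\begin{lemma}\label{le:ext}
Let $\pi$ be plus or minus a product of at most three factors, each a coordinate
of $x$ raised to an exponent in $\{1,3,9,\dots\}$. Let $L\ge2$ be its degree. There
is a real quadratic form $q_x(\lambda,v)$, with $\lambda\in\R$ and
$\dim v\le2\cdot8^{d-1}(L-1)$, with the following properties.
\begin{enumerate}
\item Its matrix is a pencil in $x$ whose coefficients lie in $\frac14\Z$ and have
absolute value $O(L)$.
\item For $x\in\ball$, the form $q_x(0,\cdot)$ is positive definite.
\item The function $\widehat\pi(x)=\min_vq_x(1,v)$ equals $\pi$ on $\sph$.
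\item $|\widehat\pi(x)-\widehat\pi(\tilde x)|\le L^2\max_j|x^j-\tilde x^j|$ for
$x,\tilde x\in\ball$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=\diag(I,0)$ project onto the first half of the $2^{d-1}$ coordinates. Let
$\omega$ be a primitive sixth root of unity and $R=I+(\omega-1)P$, which is
unitary. If $W$ is unitary and $PWP=aP$ with $a\in\R$, then expanding $R$ and
$R^*$ gives Grover's identity
\begin{equation}\label{eq:grover}
 P\,(WRW^*R^*W)\,P=a(\omega+\bar\omega-1)P+|\omega-1|^2a^3P=a^3P .
\end{equation}
Start with $W=\Gamma(x^j)$, listing the desired coordinate $a$ of $x^j$ first. On
$\sph$, this matrix is unitary and $PWP=aP$. After $l$ applications of
\eqref{eq:grover}, we have a product of $3^l$ factors whose upper left entry on
$\sph$ is $a^{3^l}$. Each factor is $\Gamma(x^j)$ multiplied on both sides by
diagonal matrices of powers of $\omega$.

Upper left entries multiply under Kronecker products, and
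$W\otimes W'=(W\otimes I)(I\otimes W')$. Negating one factor if necessary, we obtain
matrices $U_1,\dots,U_L$ of order at most $8^{d-1}$ whose product has upper left
entry $-\pi$ on $\sph$. Each $U_r$ is linear in one $x^j$ and equals $|x^j|$ times
a unitary matrix.

For complex vectors $v_1,\dots,v_{L-1}$ and $v_0=v_L=\lambda e_1$, set
\[
 q_x(\lambda,v)=-\lambda^2+\frac L2\sum_{r=1}^L
 \big(|v_{r-1}|^2+|v_r|^2-2\operatorname{Re}v_{r-1}^*U_rv_r\big).
\]
Write each complex coordinate as $u+\omega u'$ with $u,u'\in\R$. The real parts of
the powers of $\omega$ lie in $\frac12\Z$, which gives (1). On $\ball$, the sum is
at least $\sum_r(|v_{r-1}|-|v_r|)^2$, which gives (2).

On $\sph$, substitute $w_r=U_1\cdots U_rv_r$. The sum becomes
$\sum_r|w_{r-1}-w_r|^2$. For $\lambda=1$ its minimum is
$|e_1-U_1\cdots U_Le_1|^2/L=(2+2\pi)/L$. This proves (3).

For $x\in\ball$ and $\lambda=1$, the minimizer satisfies
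$2v_r=U_r^*v_{r-1}+U_{r+1}v_{r+1}$. So the sequence $|v_r|$ is convex, and
$|v_r|\le1$ for all $r$. Inserting this $v$ into $q_{\tilde x}$ changes each of the
$L$ summands by at most $2\max_j|x^j-\tilde x^j|$. By symmetry in $x$ and
$\tilde x$, this proves (4).
\end{proof}

\subsection{A thin spectrahedron}

Write $x^j=(u^j,h_j)$ with $u^j\in\R^{d-1}$. Number the coordinates of
$u^1,\dots,u^k$ consecutively as $u_1,\dots,u_K$. Set
\[
 \sigma=\lfloor\tau/3\rfloor,\qquad u_0=\frac{2^{\sigma+1}}{4^\sigma+1},\qquad
 \varepsilon=\frac1{300KD^2},\qquad g_i=\varepsilon u_{i-1}^D\quad(i\in[K]).
\]
Group the $g_i$ into vectors $g^1,\dots,g^k$ in the same way as the $u_i$, and
define
\begin{equation}\label{eq:p}
 p_0(x)=\sum_{j=1}^k\big(h_j-1+2\langle u^j,g^j\rangle-(1+h_j)|g^j|^2\big),
 \qquad p=p_0+\varepsilon u_K^D .
\end{equation}

\begin{lemma}\label{le:p}
There is a point $x^*\in\sph$ with positive coordinates and
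$u_i^*\le2\varepsilon$ for $i\in[K]$ such that $\eta=\varepsilon(u_K^*)^D$ has the
following properties.
\begin{enumerate}
\item $p(x^*)=\eta$ and $0<\eta\le2^{-\tau D^{K+1}/4}$.
\item $\frac18|x-x^*|^2\le-p_0(x)\le\frac94|x-x^*|^2$ for $x\in\sph$.
\item If $x\in\sph$ and $p(x)\ge0$, then $p(x)\le2\eta$ and
$|x-x^*|\le4\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse stereographic projection $\Pi(g)=(2g,1-|g|^2)/(1+|g|^2)$ is
$2$-Lipschitz. Hence $T(x)=(\Pi(g^1),\dots,\Pi(g^k))$ maps $\sph$ to itself with
Lipschitz constant at most $2\varepsilon D\le\frac12$. Let $x^*$ be its fixed
point. On $\sph$, the $j$-th summand of $p_0$ equals
\[
 (1+|g^j|^2)\big(\langle x^j,\Pi(g^j)\rangle-1\big)
 =-\tfrac12(1+|g^j|^2)\,|x^j-\Pi(g^j)|^2 .
\]
We have $|g^j|<1$ and $\frac12|x-x^*|\le|x-T(x)|\le\frac32|x-x^*|$, so (2) follows.

The fixed point equation gives $h_j^*>0$ and, by induction,
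$0<u_i^*\le2\varepsilon(u_{i-1}^*)^D$, where $u_0^*=u_0\le2^{-\tau/4}$. This
proves (1).

Let $x\in\sph$ with $p(x)\ge0$. As $D$ is odd, (2) yields $u_K\ge0$ and
\[
 |x-x^*|^2\le8\varepsilon u_K^D\le u_K^2/(4D^2).
\]
Thus $u_K^*\ge(1-\frac1{2D})u_K$, and Bernoulli's inequality gives
$\varepsilon u_K^D\le2\eta$. Both claims in (3) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
The constant $u_0$ is the first coordinate of the rational unit vector
$x^0=(u_0,0,\dots,0,\frac{4^\sigma-1}{4^\sigma+1})$. We apply Lemma~\ref{le:ext}
with $k+1$ spheres and keep $x^0$ fixed. By \eqref{eq:p},
\[
 p=\sum\nolimits_j(h_j-1)+\sum\nolimits_lc_l\pi_l,
\]
with $3K+1$ signed monomials $\pi_l$ as in that lemma. Their degrees are at most
$2D+1$, and $0<c_l\le2\varepsilon$. Define on $\ball$
\[
 F=\sum\nolimits_j(h_j-1)+F_1,\qquad F_1=\sum\nolimits_lc_l\widehat\pi_l .
\]
Then $F=p$ on $\sph$. With respect to $\max_j|x^j-\tilde x^j|$, the Lipschitz
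constant of $F_1$ is at most $4K\cdot2\varepsilon\cdot9D^2\le\frac14$. Since
$|F_1|\le8K\varepsilon$ on $\sph$, we get $|F_1|\le\frac12$ on $\ball$.

Suppose $x\in\ball$ and $F(x)\ge0$. Then $h_j\ge\frac12$ for every $j$. Let
$\theta\in\sph$ be given by $\theta^j=x^j/|x^j|$. Passing from $x$ to $\theta$
increases $h_j$ by at least $\frac12(1-|x^j|)$, while it changes $F_1$ by at most
$\frac14\max_j(1-|x^j|)$. Hence $F(x)\le p(\theta)$, and Lemma~\ref{le:p}(3) gives
\begin{equation}\label{eq:lens}
 F(x)\le2\eta,\qquad u_1\le u_1^*+4\sqrt\eta .
\end{equation}

\emph{The pencil.} Let $Z_F(x)$ be the matrix of the quadratic form
\[
 \lambda^2\sum\nolimits_j(h_j-1)+\sum\nolimits_lc_l\,q^{(l)}_x(\lambda,v^{(l)}),
\]
where $q^{(l)}$ belongs to $\pi_l$. The first variable $\lambda$ is shared, and the
groups $v^{(l)}$ are disjoint. On $\ball$, the block of the $v^{(l)}$ is positive
definite, and its Schur complement is $F(x)$. Set
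\[
 Z(x)=\Lambda\cdot\diag\big(Z_F(x),\,I+\Gamma(x^1),\dots,I+\Gamma(x^k)\big),
 \qquad\Lambda=4\varepsilon^{-2}(4^\sigma+1).
\]
Its order is at most $1+2\cdot8^dKD+k2^{d-1}\le n$, and we pad it with an identity
block. Its coefficients are integers. They and $\Lambda$ are bounded by
$4^\sigma n^{O(1)}\le2^{3\tau/4}$.

We have $Z(x)\succeq0$ if and only if $x\in\ball$ and $F(x)\ge0$. Since
$F(x^*)=\eta>0$, the matrix $Z(rx^*)$ is positive definite for $r<1$ close to one.
If $Z(x)\succeq0$, evaluating the form at its minimizer with $\lambda=1$ gives
$\lambda_{\min}(Z(x))\le\Lambda F(x)\le2\Lambda\eta$. As $D^{K+1}\ge9$, this proves
\eqref{eq:thin}.

\emph{The pair of SDPs.} Put $y=x+\ones$, and let $\dual$ maximize
$b^Ty=u_1+1$ subject to $C-\A^*y:=Z(x)\succeq0$ and $y\ge0$. The data have bitsize
$\tau$, and $rx^*+\ones$ is strictly feasible. For $\primal$, take the block
diagonal matrix $X\succ0$ with $s(dI-\Gamma(\ones))$ in the $k$ ball blocks and the
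identity elsewhere. Since $\langle\Gamma(a),\Gamma(a')\rangle=2^{d-1}a^Ta'$, each
$\langle A_i,X\rangle$ equals $2^{d-1}s$ plus a constant. So $X$ is strictly
feasible for large $s$.

Now let $X$ be any optimal solution of $\primal$. By strong duality and
\eqref{eq:lens}, every $x\ge-\ones$ satisfies
\begin{equation}\label{eq:mult}
 \langle X,Z(x)\rangle\le\langle C,X\rangle-b^Ty\le u_1^*+4\sqrt\eta-u_1 .
\end{equation}
Obtain $\tilde x\in\sph$ from $x^*$ by increasing $u_1$ by $5\sqrt\eta$ and
resetting $h_1=(1-|u^1|^2)^{1/2}$. During this move $|u^1|\le\frac12$, so $h_1$
changes by at most $5\sqrt\eta$, and $|\tilde x-x^*|^2\le50\eta$.
Lemma~\ref{le:p}(2) gives $F(\tilde x)\ge p_0(\tilde x)\ge-113\eta$. Therefore
$Z(\tilde x)+113\Lambda\eta\,e_1e_1^T\succeq0$. Together with \eqref{eq:mult}, this
yields $113\Lambda\eta X_{11}\ge\sqrt\eta$. Consequently,
\[
 \lg\tr X\ge\tfrac12\lg(1/\eta)-\lg(113\Lambda)
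 \ge\tfrac18\tau D^{K+1}-\tau\ge\tfrac1{72}\tau D^{K+1}.\qedhere
\]
\end{proof}

\subsection{Consequences}

\begin{cor}[Few constraints]\label{co:few}
As $n\to\infty$, both $\lg M$ and $\lg M^\circ$ are
\begin{enumerate}
\item $\Omega(\tau n^m)$ and $O(\tau n^{m+1})$, if $m\ge2$ is fixed;
\item $\tau n^{(1+o(1))m}$, if $m\to\infty$ and $m=n^{o(1)}$;
\item $\tau n^{\Theta(m)}$, if $2\le m\le n^{1-\gamma}$ for a fixed $\gamma>0$.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds are in Theorem~\ref{th:upper}. In Theorem~\ref{th:few}, take
$k=\lfloor m/d\rfloor$ and the largest admissible $D$, so that
$D\ge n/(9\cdot8^dm)$. For (1), choose $d=m$, which gives $K+1=m$. For (2), choose
$d=\lfloor\min\{m,\lg n\}^{1/2}\rfloor$, which gives $K=(1-o(1))m$ and
$D=n^{1-o(1)}$. For (3), choose $d=2$, which gives $K+1\ge m/2$.
\end{proof}

\begin{cor}\label{co:lmi}
For fixed $m\ge3$ and large $n$, there is a strictly feasible linear matrix
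inequality of order $n$ and bitsize $\tau$ in $m$ variables such that every
solution has a coordinate of size $2^{\Omega(\tau n^{m-1})}$.
\end{cor}

\begin{proof}
Let $Z(x)=Z_0+\sum_ix_iZ_i$ be the pencil constructed above for $k=1$, $d=m-1$ and
the largest admissible $D$. Consider $x_0Z_0+\sum_ix_iZ_i\succeq I$. It is strictly
feasible by scaling. Its ball block forces $x_0>0$, so every solution satisfies
$\lambda_{\min}(Z(x/x_0))\ge1/x_0$. Now apply \eqref{eq:thin}.
\end{proof}

\begin{thm}[Smallest nonzero value of a game]\label{th:games}
Let $v(d,n,\tau)$ be the smallest absolute value of a nonzero value of a zero-sum
semidefinite game on $\sym_d\times\sym_n$ with integer payoffs of bitsize $\tau$.
Put $\kappa=d(d+1)/2$. For fixed $d\ge2$ and $n\to\infty$,
\[
 \Omega(\tau n^{\kappa-1})\le\lg\frac1{v(d,n,\tau)}\le O(\tau n^{\kappa+2}).
\]
For $2\le d\le n^{1/2-\gamma}$ with fixed $\gamma>0$, this logarithm is
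$\tau n^{\Theta(d^2)}$.
\end{thm}

\begin{proof}
Let $x(Y)\in\R^{\kappa-1}$ have the coordinates $2d^2(Y_{ij}+Y_{ji})$ for $i<j$ and
$2d^2(Y_{ii}-Y_{dd})$ for $i<d$. Every point of $[-1,1]^{\kappa-1}$ equals $x(Y)$ for
some $Y=I/d+E/(2d^2)$, where $E$ is traceless with entries in $[-2,2]$. Such a $Y$
is a strategy. Take the pencil of Theorem~\ref{th:few} with $m=\kappa-1$ and the
parameters from the proof of Corollary~\ref{co:few}(1) or (3). The game with payoff
\[
 \Big\langle X,\ \tr(Y)Z_0+\sum\nolimits_ix_i(Y)Z_i\Big\rangle
\]
has bitsize $\tau$ and value $\max_x\lambda_{\min}(Z(x))$. So \eqref{eq:thin} gives
the lower bounds.

Conversely, let a game have value $v\ne0$. By homogeneity, $1/|v|$ equals
\begin{align*}
 &\max\{\tr X:X\succeq0,\ Q(X)\preceq I\}&&\text{if }v>0,\\
 &\min\{\tr X:X\succeq0,\ Q(X)\preceq-I\}&&\text{if }v<0 .
\end{align*}
In either case the optimum is attained and the program is strictly feasible, so
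strongly optimal solutions exist. A slack block turns the matrix inequality into
$\kappa$ equations. Write them as $\kappa$ inequalities together with the reverse
of their sum. This is a program $\primal$ of order $n+d$ with $\kappa+1$ constraints
and bitsize $O(\tau)$. Hence $1/|v|\le M(n+d,\kappa+1,O(\tau))$, and
Theorem~\ref{th:upper} applies.
\end{proof}

\section{Semidefinite programs with many constraints}\label{se:many}

\begin{thm}[Lower bound, general case]\label{th:many}
Let $D\ge2$, $q\ge1$ and $p=Dq$. If $24p^2\le m$ and $2pD^3+4p+2\le n$, then
\[
 \lg M(n,m,\tau)\ge(\tau-2)\,D^{\,p^2-1}.
\]
\end{thm}

\subsection{A triangular polynomial map}

We use $K=p^2$ variables $z_s$ with labels
\[
 s=(\alpha,\beta,i,j)\in[D]\times[D]\times[q]\times\{q+1,\dots,2q\}.
\]
The \emph{slope} of $s$ is $j-i>0$. Order the labels lexicographically by
$(\alpha,\beta,j-i,i)$, and identify them with $1,\dots,K$. Set
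\[
 a_r(s)=Di+r(j-i)\in[2p]\quad(0\le r\le D),\qquad
 o(\alpha,\beta)=D(\alpha D-\beta).
\]
With $T=D^3$, the \emph{segments} $o(\alpha,\beta)+[D]$ partition $[T]$.

For $r\in[T]$ we define $V_r\in\sym_{2p}$ and $\Bin_r,\Bout_r\in\R^{2p\times p}$, all
linear in $z$. The columns of $\Bin_r$ are indexed by the pairs $(\alpha,i)$, and
those of $\Bout_r$ by the pairs $(\beta,j)$. With $o=o(\alpha,\beta)$, the variable
$z_s$ is placed
\begin{itemize}
\item in $\Bin_{o+1}$, in row $a_1(s)$ and column $(\alpha,i)$;
\item in $V_{o+r}$ for $1<r<D$, at $(a_r(s),a_{r-1}(s))$ and the transposed position;
\item in $\Bout_{o+D}$, in row $a_{D-1}(s)$ and column $(\beta,j)$.
\end{itemize}
The position determines $s$, so no entry is used twice. All other entries are zero.
In particular, $\tr V_r=0$.

Define matrices $x_r\in\R^{2p\times p}$ by $x_0=x_1=0$ and
\begin{equation}\label{eq:rec}
 x_{r+1}=2x_r-x_{r-1}+V_rx_r+\Bin_r\qquad(r\in[T]).
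\end{equation}
Put $U(z)=x_{T+1}$ and $\Psi(z)=\sum_r(\Bout_r)^Tx_r$. Let $\Psi_s$ be the entry of
$\Psi$ in row $(\beta,j)$ and column $(\alpha,i)$. The recursion says
$x_r=\sum_{l<r}(r-l)(V_lx_l+\Bin_l)$, and therefore
\begin{equation}\label{eq:paths}
 \Psi=\sum_{h\ge2}\ \sum_{r_1<\dots<r_h}\ \prod_{l=1}^{h-1}(r_{l+1}-r_l)\cdot
 (\Bout_{r_h})^TV_{r_{h-1}}\cdots V_{r_2}\Bin_{r_1}.
\end{equation}

\begin{lemma}\label{le:tri}
For every $s\in[K]$, we have $\Psi_s(z_1,\dots,z_s,0,\dots,0)=z_s^D$.
\end{lemma}

\begin{proof}
Let $s=(\alpha,\beta,i,j)$. Expand the entry $\Psi_s$ of \eqref{eq:paths}, and
consider a term that uses only labels $\le s$. Its factor from $\Bin$ has a label
$(\alpha,\beta',i,\cdot)$, so $\beta'\le\beta$. Its factor from $\Bout$ has a label
$(\alpha',\beta,\cdot,j)$, so $\alpha'\le\alpha$. Hence
\[
 o(\alpha,\beta')\ge o(\alpha,\beta)\ge o(\alpha',\beta).
\]
On the other hand, $r_1<r_h$ forces $o(\alpha,\beta')\le o(\alpha',\beta)$. Thus all
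indices $r_l$ lie in the segment of $(\alpha,\beta)$. It follows that $h\le D$, and
that all labels in the term have slope at most $j-i$.

The summation indices of the matrix product, preceded by $Di$ and followed by $Dj$,
form a walk with $h$ steps. The length of each step is the slope of the
corresponding label. The total displacement is $D(j-i)$, so $h=D$ and every step
equals $+(j-i)$. The walk is therefore $a_0(s),\dots,a_D(s)$. Every factor is $z_s$,
and the coefficient is one.
\end{proof}

\subsection{Enforcing the map by an SDP}

Let $J(z)$ be the block tridiagonal matrix with diagonal blocks $2I+V_r$ for
$r\in[T]$ and off-diagonal blocks $-I$. Let $E_r$ be the $r$-th block column of the
identity matrix of the same order. Stack the $\Bin_r$ and the $\Bout_r$ into block
columns $\Bin$ and $\Bout$. For $\xi=(z,U)$ with $U\in\R^{2p\times p}$, and for
$W\in\sym_{4p}$, set
\[
 B=\big(E_TU-\Bin\ \big|\ \Bout\ \big|\ E_1\big),\qquad
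 Z(\xi,W)=\begin{pmatrix}J&B\\B^T&W\end{pmatrix},\qquad \Phi(\xi)=B^TJ^{-1}B .
\]
Partition $W$ and $\Phi$ into $3\times3$ blocks according to $B$. Index the entries of
$W_{21}$ by labels, as for $\Psi$. With $t=2^{1-\tau}$, consider the program
\begin{equation}\label{eq:prog}
\begin{aligned}
 \min\ \tr W\quad\text{s.t.}\quad&Z(\xi,W)\succeq0,\qquad z_1-t=0,\\
 &z_{s+1}-(W_{21})_s=0\quad(s<K),\qquad W_{31}=0 .
\end{aligned}
\end{equation}
We abbreviate its affine equations by $\ell(\xi,W)=0$.

\begin{lemma}\label{le:exact}
The program \eqref{eq:prog} has a unique optimal solution $(z^*,U^*,W^*)$, and
$0<z_K^*\le(2t)^{D^{K-1}}$. There is a matrix $S\succeq0$ such that
\begin{equation}\label{eq:cert}
 \langle S,Z(\xi,W)\rangle=\tr W-\tr W^*\qquad\text{whenever }\ell(\xi,W)=0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Estimates.} The entries of $\Psi$, $U$ and $\Phi$ are power series whose
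coefficients of degree $h$ have absolute sum at most $n^{O(h+1)}$. For $\Psi$ and $U$
this follows from \eqref{eq:paths} and the analogous expansion of $x_{T+1}$. For
$\Phi$ it follows from the Neumann series, because $J(0)\succ0$ and the entries of
$J(0)^{-1}$ lie in $[0,T]$. Hence, on a ball of radius $n^{-O(1)}$ around the origin,
$J\succ0$ and all first and second derivatives of these maps are bounded by
$n^{O(1)}$. The exponents are absolute, whereas $t\le2n^{-c_0}$. All smallness
assertions below follow by taking $c_0$ large.

\emph{The point.} The map $\Psi$ has no constant or linear terms, so it is
$\frac14$-Lipschitz on $\{|z|\le2t\}$. Therefore
$z\mapsto(t,\Psi_1(z),\dots,\Psi_{K-1}(z))$ has a fixed point $z^*$ in this ball.

Let $s<K$, assume inductively that $z_s^*>0$, and put
$\zeta=(z_{s+1}^*,\dots,z_K^*)$. The map $(\Psi_s,\dots,\Psi_{K-1})$ takes the value
$\zeta$ at $z^*$. By Lemma~\ref{le:tri}, it takes the value $(z_s^*)^De_1$ at
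$(z_1^*,\dots,z_s^*,0,\dots,0)$. These two points have distance $|\zeta|$, so
\[
 |\zeta-(z_s^*)^De_1|\le|\zeta|/4 .
\]
This implies $|\zeta|\le\frac43(z_s^*)^D$, and then
$\frac23(z_s^*)^D\le z_{s+1}^*\le\frac43(z_s^*)^D$. In particular,
$0<2z_{s+1}^*\le(2z_s^*)^D$, which proves the bounds on $z_K^*$.

Set $\xi^*=(z^*,U(z^*))$ and $W^*=\Phi(\xi^*)$. Then $|\xi^*|\le n^{O(1)}t$. By
\eqref{eq:rec}, at $\xi^*$ the block column $J^{-1}(E_TU-\Bin)$ consists of
$x_1,\dots,x_T$. Hence $W_{31}^*=x_1=0$ and $W_{21}^*=\Psi(z^*)$. So $(\xi^*,W^*)$ is
feasible.

\emph{The multipliers.} Put $G(\xi)=\ell(\xi,\Phi(\xi))$ and $f=\tr\Phi$. The blocks
$\Phi_{11},\Phi_{21},\Phi_{22}$ vanish to second order at the origin. The linear term
of $\tr\Phi_{33}$ is a combination of the traces $\tr V_r=0$, because all blocks of
$J(0)^{-1}$ are multiples of the identity. Thus $\nabla f(0)=0$. Since
$E_1^TJ(0)^{-1}E_T=I/(T+1)$, we also have
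\[
 G'(0)=\begin{pmatrix}I&0\\ *&I/(T+1)\end{pmatrix}.
\]
By the estimates, $G'(\xi^*)$ has an inverse of norm $n^{O(1)}$, and
$|\nabla f(\xi^*)|\le n^{O(1)}t$. So there is a vector $\nu$ with $|\nu|<1$ such that
$\xi^*$ is a stationary point of $f+\nu^TG$.

Write the part of $\tr W+\nu^T\ell(\xi,W)$ that is linear in $W$ as
$\langle\Lambda,W\rangle$ with $\Lambda$ symmetric. The equations involve distinct
entries of $W$, so $|\Lambda-I|\le|\nu|<1$ and $\Lambda\succ0$. Let $Y=J^{-1}B$, let
$Y^*$ be its value at $\xi^*$, and set
\[
 R=\begin{pmatrix}-Y^*\\I\end{pmatrix},\qquad S=R\Lambda R^T\succeq0 .
\]
For $\xi$ near $\xi^*$,
\begin{equation}\label{eq:square}
 R^TZ(\xi,W)R=\big(W-\Phi(\xi)\big)+(Y-Y^*)^TJ(Y-Y^*).
\end{equation}
Moreover,
$\langle\Lambda,W-\Phi\rangle=(\tr W+\nu^T\ell)-(f+\nu^TG)$. By stationarity,
\[
 \langle S,Z(\xi,W)\rangle=\tr W+\nu^T\ell(\xi,W)-\tr W^*+O(|\xi-\xi^*|^2).
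\]
All terms but the error term are affine, so the error term vanishes identically.
This proves \eqref{eq:cert}, and with it the optimality of $(\xi^*,W^*)$.

\emph{Uniqueness.} An optimal point satisfies $\langle S,Z\rangle=0$, hence
$R^TZR=0$. Near $\xi^*$, both summands in \eqref{eq:square} are positive semidefinite
at feasible points. So a nearby optimal point has $W=\Phi(\xi)$ and $G(\xi)=0$. As
$G'(\xi^*)$ is invertible, this forces $\xi=\xi^*$. The optimal set is convex and has
an isolated point, so it is a singleton.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Add to \eqref{eq:prog} a variable $u$ and the diagonal block
$\left(\begin{smallmatrix}z_K&1\\1&u\end{smallmatrix}\right)\succeq0$. Use the
equations to eliminate $z$ and $W_{31}$. At most $2p(4p+1)+2p^2+1\le12p^2$ free
variables remain, and we write each as a difference of two nonnegative variables.
Multiply the matrix inequality by $1/t$ and maximize $-\tr W$. This is a program
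$\dual$ of order $2pD^3+4p+2$ and bitsize $\tau$, with at most $24p^2$ variables.

Since $z_K^*>0$, the value $-\tr W^*$ is still attained. By \eqref{eq:cert}, the
matrix $X=t\diag(S,0)$ satisfies $\A X=b$ and $\langle C,X\rangle=-\tr W^*$. So
strongly optimal solutions exist. By uniqueness, each of them satisfies
$\ones^Ty\ge u\ge1/z_K^*\ge2^{(\tau-2)D^{K-1}}$.
\end{proof}

The two constructions together cover every format.

\begin{cor}[The solution bound for every number of constraints]\label{co:all}
There are absolute constants $c_1,c_2>0$ such that, under \eqref{eq:standing},
\[
 \tau\,(2n^2/m)^{c_1m}\le\lg M(n,m,\tau)\le\tau\,(2n^2/m)^{c_2m}.
\]
\end{cor}

\begin{proof}
Theorem~\ref{th:upper} gives the upper bound, and Corollary~\ref{co:few}(3) gives the
lower bound for $m\le n^{2/3}$. For $m>n^{2/3}$, set
\[
 p_0=\lfloor\sqrt m/32\rfloor,\qquad D=\lfloor(n/(4p_0))^{1/3}\rfloor,\qquad
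 q=\lfloor p_0/D\rfloor .
\]
Then $2\le D\le p_0$ for large $n$, and so $p_0/2\le p\le p_0$. The hypotheses of
Theorem~\ref{th:many} hold, $p^2-1=\Omega(m)$, and $\lg D=\Omega(\lg(2n^2/m))$.
\end{proof}

\section{Examples}\label{se:examples}

The smallest case of each construction shows its mechanism.

\begin{example}
Let $k=1$ and $d=2$ in Section~\ref{se:few}. With the constant
$g=\varepsilon u_0^D$, the polynomial \eqref{eq:p} is
\[
 p(u,h)=h-1+2gu-(1+h)g^2+\varepsilon u^D .
\]
Without the last term, $p=0$ is the tangent to the unit circle at a point with
$u\approx2g=2^{-\Theta(\tau D)}$. The last term pushes this curve into the disk by
about $\varepsilon(2g)^D$. The spectrahedron $\{Z\succeq0\}$ is the resulting lens.
It lies in the plane, is defined by matrices of order $O(D)$, and has thickness
$2^{-\Theta(\tau D^2)}$. Its two boundary arcs meet at a very small angle, which is
why the primal solution is large.
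\end{example}

\begin{example}
Let $D=2$ in Section~\ref{se:many}, and keep only the variables $z_{ij}$ of a single
segment. Then \eqref{eq:paths} is one matrix product, with entries
\[
 \Psi_{ij}=z_{ij}^2+\sum\nolimits_{l\ne0}z_{i,j+l}\,z_{i+l,j}.
\]
The two factors of an unwanted term have slopes $j-i+l$ and $j-i-l$. One of them
therefore comes later than $z_{ij}$ in the order. For larger $D$, the arrangement of
the segments in $[T]$ lets all $D^2$ of them share the matrices $U$ and $W$. This keeps
the number of variables per $D$-th power bounded independently of $D$.
\end{example}

\section{Outlook}\label{se:outlook}

Three questions remain open. For fixed $m$, our bounds leave the exponent of $n$
between $m$ and $m+1$. The pairs in Section~\ref{se:many} are not strictly feasible,
and we do not know whether Corollary~\ref{co:all} holds for $M^\circ$, or for game
values, in every format. Finally, our lower bounds concern numbers written in
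binary. They do not rule out an algorithm that decides semidefinite feasibility in
time $f(m)\operatorname{poly}(n,\tau)$ without writing down a solution.

\end{document}
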